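# The Version Age Cost of Curbing Misinformation at All Gossip Rates in Rate-Limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that gossip version updates from a source. Each inter-node transmission mutates into misinformation with a fixed probability $p\in(0,1)$, and truth prevails between copies of the same version. Kaswan and Ulukus observed that the accuracy of the fully connected network dips at moderate gossip rates. We determine how much freshness must be given up to limit this dip by redesigning the network. Links are fixed, directed and weighted, and each node sends and receives gossip at total rate at most the gossip rate. Suppose the expected fraction of truthful nodes must be at least $f$ at every gossip rate. For fixed source parameters, the least average version age at unit gossip rate is $n^{1-(1-f)/p+o(1)}$ if $1-p<f<1$. It is $\exp(\Theta((\log n)^{1/k}))$ if $(1-p)^k<f<(1-p)^{k-1}$ for an integer $k\ge2$. In particular, every such network with polylogarithmic age has a gossip rate at which almost all nodes are misinformed. If only sending is limited, the first two regimes are unchanged, and polylogarithmic age suffices for $f<(1-p)^2$.

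## I. Introduction

This paper asks how far network design can suppress misinformation in the mutation model of Kaswan and Ulukus [1]. A source generates new versions at rate $\lambda_e$ and pushes its current version to $n$ nodes at total rate $\lambda_s$. The nodes gossip at rate $\lambda$, and each keeps only the freshest packet it has seen. Transmissions from the source are accurate, while a transmission between nodes is corrupted with probability $p$. A node that sees a true and a false copy of the same version keeps the true one.

Two quantities describe performance: the average version age, and the expected fraction $F$ of nodes holding the truth. For the fully connected network, [1] derives recursions for both and finds that $F$ is close to one when gossip is very slow or very fast, with a dip in between. A similar dip appears as $\lambda_s$ varies. A designer who chooses the links often does not control how actively they are used. It is then natural to ask for a network whose accuracy stays above a level $f$ at all gossip rates. The network with no links achieves this, but its age is of order $n$, against order $\log n$ for the fully connected network [2].

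The age of gossip was first analyzed through stochastic hybrid systems [2]; see [3] for a survey. Maranzatto and Michelen [4] identified age with a first passage time, which gives bounds for general topologies. Accuracy has also been studied when errors come from an unreliable source [5], or from the source changing state [6]. In those two models, packets do not change in transit.

The closest works are [1] and that of Maranzatto, Srivastava and Ulukus [7]. The latter studies mutation on the fully connected network and the ring under a different rule, where the first copy of a version is kept. It leaves open a first passage treatment of the model in which truth prevails. Both works evaluate misinformation on given networks. We know of no earlier bound on the depth of the dip that holds across topologies, and of no earlier design that controls it.

We prove such a bound, together with matching constructions. Let $q=1-p$, and let each node send and receive gossip at total rate at most $\lambda$. For fixed $p,f,\lambda_e,\lambda_s$, the answer is a staircase with steps at the powers of $q$.

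| Accuracy required at all gossip rates | Least average version age at $\lambda=1$ |
|---|---|
| $q<f<1$ | $n^{(f-q)/p+o(1)}$ |
| $q^2<f<q$ | $\exp(\Theta(\sqrt{\log n}))$ |
| $q^k<f<q^{k-1}$, $k\ge3$ | $\exp(\Theta((\log n)^{1/k}))$ |

Thus the dip found in [1] is not special to full connectivity. Under these budgets, every network with polylogarithmic age has a dip that tends to zero accuracy. We also show that the receiving budget matters from the third step on, and not before.

## II. System Model and Backward Characterization

A network on $\mathcal N=\{1,\dots,n\}$ is a collection of weights $w_{ij}\ge0$. Node $i$ transmits to node $j$ at rate $\lambda w_{ij}$. The source transmits to each node at rate $\lambda_s/n$ and is updated at rate $\lambda_e$. All these processes are independent and Poisson. The *sending* and *receiving budgets* are, respectively,
$$\sum_j w_{ij}\le1\quad\text{for all } i,\qquad\qquad \sum_i w_{ij}\le1\quad\text{for all } j .$$
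Both hold for the network of [1], and for uniform gossip on any regular graph.

Each inter-node transmission is independently *honest* with probability $q=1-p$, in which case it carries the sender's packet. Otherwise it carries a false packet with the sender's version number. The receiver keeps the newer version. In a tie, it keeps the truth if either packet is true.

Let $F$ be the long-term expected fraction of nodes holding the truth. Let $x$ be the long-term expected version age, averaged over the nodes, at the nominal rate $\lambda=1$. A network is *$f$-safe* if $F\ge f$ for every $\lambda>0$. Throughout, $p,f\in(0,1)$ and $\lambda_e,\lambda_s>0$ are fixed, implied constants may depend on them, and $n\to\infty$. Logarithms are natural.

**Theorem 1.** *Let $x_n^*(f)$ be the infimum of $x$ over $f$-safe networks that satisfy both budgets.*

*(a) If $q<f<1$, then $x_n^*(f)=n^{(f-q)/p+o(1)}$.*

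*(b) If $q^k<f<q^{k-1}$ for an integer $k\ge2$, then $x_n^*(f)=\exp(\Theta((\log n)^{1/k}))$.*

*The lower bounds need $F\ge f$ only for $\lambda\in[\lambda_s/n,1]$. They also hold if instead $F\ge f$ at $\lambda=1$ for all source rates in $[\lambda_s,n]$. The networks that give the upper bounds have $F\ge f$ for all values of the three rates.*

**Theorem 2.** *If only the sending budget is imposed, the formulas in Theorem 1(a) and in the case $k=2$ of Theorem 1(b) remain valid. For every $f<q^2$ and large $n$, there is then an $f$-safe network with $x=O(\log^4n)$.*

To analyze the model, we measure time in units of $1/\lambda$. The clock of link $(u,v)$ then rings at rate $w_{uv}$. The source clock of each node and the version clock ring at the respective rates
$$\sigma=\frac{\lambda_s}{n\lambda},\qquad \varepsilon=\frac{\lambda_e}{\lambda}.$$
We write $\sigma_0=\lambda_s/n$ for the nominal value of $\sigma$.

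As in [4], we read the clocks backward from the time of observation. We track two growing sets $H_s\subseteq A_s$ at backward time $s$. When link $(u,v)$ rings and $v\in A_s$, node $u$ is added to $A_s$. If the ring is honest and $v\in H_s$, then $u$ is also added to $H_s$. The sets $H_s$ and $A_s\setminus H_s$ are pathwise versions of the sets of green and orange packets in [1].

Let $\tau$ be the first time a source clock rings at a node of $A_s$, and let $\tau'\ge\tau$ be the corresponding time for $H_s$. Let $U$ be the first ring of the version clock after $\tau$.

**Lemma 1.** *With $A_0=H_0=\{i\}$, node $i$ has long-term expected version age $\varepsilon\,\mathbb E\tau$. It holds the truth with long-term probability $\mathbb P(\tau'\le U)=\mathbb E e^{-\varepsilon(\tau'-\tau)}$.*

*Proof.* Node $i$ holds the newest version that is connected to it by a time-respecting path of transmissions. This is the version sent at backward time $\tau$, and its age is the number of version updates in $[0,\tau]$. The connected source transmissions that carry this version are those in $[\tau,U)$.

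If $i$ holds the truth, tracing its packet back gives an honest path from one of these transmissions, so $\tau'\le U$. Conversely, suppose such a path exists. No node on it has a newer version by the time it forwards, since $i$ would then have a newer version too. As truth prevails, each node on the path receives, keeps and forwards the true packet. The initial state is irrelevant once the observation time exceeds $U$. ∎

For general initial sets $\varnothing\ne H\subseteq A$, define
$$a(A,\sigma)=\mathbb E\tau,\qquad a'(H,\sigma)=\mathbb E\tau',\qquad \varphi(A,H,\sigma)=\mathbb P(\tau'\le U),$$
and put $\varphi(A,\sigma)=\varphi(A,A,\sigma)$. We allow $\varepsilon=\infty$, meaning $U=\tau$ and $1/\varepsilon=0$.

The functions $a,a'$ are continuous in $\sigma$ and nonincreasing in both arguments. Also, $\varphi$ is nonincreasing in $\varepsilon$, and $\varphi(A,H,\sigma)\le\varphi(A,\sigma)$. Honest rings occur at rates $qw_{uv}$, so a time change gives
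$$a(A,\sigma)\le a'(A,\sigma)=q^{-1}a(A,\sigma/q).\tag{1}$$

## III. Misinformation and Version Age Lower Bounds

We first bound accuracy in terms of mean times. The thinning and restart argument for (2) is the one Aldous uses in [8, proof of Lemma 5] for a different problem.

**Lemma 2.** *In any network,*
$$\varphi(A,H,\sigma)\,a'(H,\sigma)\le a(A,\sigma)+1/\varepsilon.\tag{2}$$
*For $\sigma_1\le\sigma_2$, the following integrand is nonnegative, and*
$$\int_{\sigma_1}^{\sigma_2}\left(\frac{a(A,\sigma)}{a'(A,\sigma)}-q\right)\frac{d\sigma}{\sigma}\le p\log\frac{a(A,\sigma_1)}{q\,a(A,\sigma_2)}.\tag{3}$$

*Proof.* The event $\tau'>U$ has probability $1-\varphi$. On it, the mean remaining time after $U$ is $a'(H_U,\sigma)\le a'(H,\sigma)$. Hence $a'\le a+1/\varepsilon+(1-\varphi)a'$, which is (2).

Put $\delta=\log(1/q)$, $g(\sigma)=\log a(A,\sigma)$ and $u(\sigma)=g(\sigma)-g(\sigma/q)$. By (1), $u\in[0,\delta]$ and $a/a'=qe^u$. Convexity gives $0\le a/a'-q\le pu/\delta$. Finally,
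$$\int_{\sigma_1}^{\sigma_2}u\,\frac{d\sigma}\sigma=\int_{\sigma_1}^{\sigma_1/q}g\,\frac{d\sigma}\sigma-\int_{\sigma_2}^{\sigma_2/q}g\,\frac{d\sigma}\sigma\le\delta\big(g(\sigma_1)-g(\sigma_2)+\delta\big).\qquad∎$$

The receiving budget enters only through the next lemma.

**Lemma 3.** *Under the receiving budget, $\mathbb E|A_\tau|\le|A|+1/\sigma$. If also $\sigma|A|\le1$, then*
$$a(A,\sigma)\ge\max\left\{\frac13,\ \log\frac1{\sigma|A|}-1\right\}.$$

*Proof.* The set $A_s$ grows at rate at most $|A_s|$, and the source hits it at rate $\sigma|A_s|$. Therefore
$$\mathbb E|A_\tau|-|A|\le\mathbb E\int_0^\tau|A_s|\,ds=1/\sigma .$$
Moreover $\mathbb E|A_s|\le|A|e^s$, so $\mathbb P(\tau>s)\ge1-\sigma|A|(e^s-1)$. Integrating over $[0,\log2]$ and over $[0,\log(1/(\sigma|A|))]$ gives the two bounds. ∎

The main step is the following. Suppose the mean time barely changes over a range of source rates. Then accuracy in that range loses a factor $q$ before a stopping time that can be chosen in common for the whole range.

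**Lemma 4.** *In any network, let $\sigma\le q\sigma_+$ and $\rho=\sigma/\sigma_+$, and suppose $a(A,\sigma)\le(1+\eta)a(A,\sigma_+)$. Let $A^+$ have the law of $A_\tau$ when $A_0=A$ and the source rate is $\sigma_+$. Then for every $c\ge0$,*
$$\varphi(A,\sigma)\le qc+\rho+\eta+\frac1{\varepsilon a(A,\sigma)}+\mathbb E\big(\varphi(A^+,\sigma)-c\big)_+ .$$

*Proof.* Start from $A_0=H_0=A$. Generate the source clocks at rate $\sigma_+$, and keep each ring independently with probability $\rho$. Let $\tau^+$ be the first ring, kept or not, at a node of $A_s$. Let $(A^+,H^+)$ be the state at that time. Then $\tau^+\le\tau\le\tau'$, and whether this ring is kept is independent of the state.

Write $\alpha=\mathbb E\tau^+=a(A,\sigma_+)$ and $a'=a'(A,\sigma)$. Since $\sigma/q\le\sigma_+$, (1) gives $\alpha\le qa'$. The strong Markov property at $\tau^+$ gives
$$\begin{aligned}
a(A,\sigma)&=\alpha+(1-\rho)\,\mathbb E a(A^+,\sigma),\\
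a'&\le\alpha+\mathbb E a'(H^+,\sigma),\\
\varphi(A,\sigma)&\le\rho+(1-\rho)\,\mathbb E\varphi(A^+,H^+,\sigma).
\end{aligned}$$
The first line implies $(1-\rho)\mathbb E a(A^+,\sigma)\le\eta\alpha\le\eta a'$. Put $Y=a'(H^+,\sigma)/a'\in[0,1]$. The second line implies $\mathbb E(1-Y)\le q$.

Split $\varphi(A^+,H^+,\sigma)$ into two parts with weights $1-Y$ and $Y$, and apply (2) to the second part:
$$\varphi(A^+,H^+,\sigma)\le(1-Y)\,\varphi(A^+,\sigma)+\frac{a(A^+,\sigma)+1/\varepsilon}{a'}.$$
The first term is at most $(1-Y)c+(\varphi(A^+,\sigma)-c)_+$. Substituting into the third line and using $a'\ge a(A,\sigma)$ proves the lemma. ∎

We now iterate. Each additional factor $q$ multiplies the allowed exceptional range of rates by the number of available time scales.

**Lemma 5.** *Assume the receiving budget. Let $0<\eta\le1$, $T\ge3$ and*
$$I(A)=\{\sigma>0:\ \sigma|A|\le1,\ a(A,\sigma)\le T\}.$$
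*There is $C=C(p,\varepsilon)$ such that, for every integer $k\ge0$ and every nonempty $A$,*
$$\int_{I(A)}\big(\varphi(A,\sigma)-q^k-2k\eta\big)_+\frac{d\sigma}\sigma\le\big(C\eta^{-2}\log T\big)^k .$$

*Proof.* Put $c_k=q^k+2k\eta$, and let $D_k$ be the maximum of the left side over $A$. Then $D_0=0$.

Let $k\ge1$. The set $I(A)$ is an interval, and $1/3\le a(A,\cdot)\le T$ on it by Lemma 3. Cut it into at most $5\eta^{-1}\log T$ intervals, on each of which $a(A,\cdot)$ varies by a factor of at most $1+\eta$.

Fix one of them, $[\sigma_-,\sigma_+]$, and set $\ell=1+1/(\varepsilon\eta)+\log(1/q)$. The values $\sigma>e^{-\ell}\sigma_+$ contribute at most $\ell$ to the integral. For the other values, $\sigma\le q\sigma_+$, and Lemma 3 gives $a(A,\sigma)\ge\ell-1\ge1/(\varepsilon\eta)$. Since $qc_{k-1}+2\eta\le c_k$, Lemma 4 yields
$$\big(\varphi(A,\sigma)-c_k\big)_+\le\rho+\mathbb E\big(\varphi(A^+,\sigma)-c_{k-1}\big)_+ .$$

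We have $a(A^+,\sigma)\le a(A,\sigma)\le T$. Thus $\sigma\notin I(A^+)$ only if $\sigma|A^+|>1$. By Lemma 3 and Markov's inequality, this has probability at most $\sigma(|A|+1/\sigma_+)\le2\rho$. The right side above is therefore at most
$$3\rho+\mathbb E\Big[\mathbf 1_{\{\sigma\in I(A^+)\}}\big(\varphi(A^+,\sigma)-c_{k-1}\big)_+\Big].$$
The law of $A^+$ does not depend on $\sigma$, so this integrates against $d\sigma/\sigma$ to at most $3+D_{k-1}$. Hence
$$D_k\le5\eta^{-1}(\log T)\,(\ell+3+D_{k-1}).$$
By induction, $D_k\le(5\eta^{-1}(\ell+4)\log T)^k$. ∎

**Lower bounds in Theorem 1.** Set $\varepsilon=\lambda_e$, and define
$$\Phi(\sigma)=\frac1n\sum_i\varphi(\{i\},\sigma),\qquad \bar\Phi=\frac1{\log(1/\sigma_0)}\int_{\sigma_0}^1\Phi(\sigma)\frac{d\sigma}\sigma .$$
Let $\sigma\in[\sigma_0,1]$. At gossip rate $1$ and source rate $n\sigma$, we have $F=\Phi(\sigma)$. At gossip rate $\lambda=\sigma_0/\sigma$ and source rate $\lambda_s$, we have $F\le\Phi(\sigma)$, because $\lambda_e/\lambda\ge\lambda_e$. So either hypothesis of the theorem gives $\bar\Phi\ge f$. By Lemma 1, the average of $a(\{i\},\sigma_0)$ over $i$ is $x/\lambda_e$.

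For (a), (2) gives $\varphi\le a/a'+1/(\varepsilon a)$. By Lemma 3, the last term integrates to $O(\log\log n)$, and $a(\{i\},1)\ge1/3$. Using (3) and then Jensen's inequality over $i$,
$$(f-q)\log\frac n{\lambda_s}\le p\log\frac{3x}{q\lambda_e}+O(\log\log n).$$
This gives $x\ge n^{(f-q)/p-o(1)}$.

For (b), take $T=3+x/(\eta\lambda_e)$. By Markov's inequality, all but a fraction $\eta$ of the nodes have $a(\{i\},\sigma_0)\le T$. For these nodes, $[\sigma_0,1]\subseteq I(\{i\})$. Lemma 5 gives
$$\bar\Phi\le q^k+(2k+1)\eta+\frac{\big(C\eta^{-2}\log(3+x/(\eta\lambda_e))\big)^k}{\log(n/\lambda_s)}.\tag{4}$$
Choosing $\eta=(f-q^k)/(4k+2)$ yields $\log x=\Omega((\log n)^{1/k})$. ∎

The constant in (4) does not depend on $k$ or $\eta$, which gives the following consequence.

**Corollary.** *If the receiving budget holds and $x\le(\log n)^{O(1)}$, then $F\le\exp(-\Omega(\sqrt{\log\log n}))$ at some gossip rate $\lambda\in[\lambda_s/n,1]$.*

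*Proof.* In (4), take $k=\lfloor c\sqrt{\log\log n}\rfloor$ and $\eta=q^k$. For a small enough constant $c$, the numerator of the last term is at most $\sqrt{\log n}$ for large $n$. ∎

## IV. Matching Network Constructions

The constructions use cliques of increasing size joined by slow links, which we call *gates*. A mutation at one gate is usually repaired during the wait at a much slower gate. We order the waiting times so that only a bounded number of gates are ever left unrepaired.

A *chain* has integer parameters $B\ge\log^6n$ and $r\ge1$ with $B^r\le n/B$, and delays $t_1,\dots,t_r\ge B^2$. It consists of the following parts.

- There are cliques $K_1,\dots,K_r$. The clique $K_j$ has $B^j$ nodes and link weights $1/(3B^j)$.
- For $j\ge2$, gate $j$ is a single link of weight $1/t_j$ from a node of $K_j$ to a node of $K_{j-1}$.
- A balanced binary tree on $\lceil n/B\rceil$ nodes has links of weight $1/3$ from parents to children. Its root receives a link of weight $1/3$ from one node of $K_1$.
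- The other nodes are *clients*, which send nothing. Each client has one incoming link, its gate 1, of weight $1/t_1$ from a tree node. Each tree node serves at most $B$ clients.

Both budgets hold for large $n$, and only $O(n/B)$ nodes are not clients.

Fix a client $i$. Block $0$ is $\{i\}$. Block $1$ is $K_1$ together with the tree path leading to $i$. For $j\ge2$, block $j$ is $K_j$. Let $V_j$ be the union of blocks $0,\dots,j$, so that $B^j\le|V_j|\le2B^j$. Gate $j$ is the only link entering $V_{j-1}$, and no link leads from $V_j$ to a later block. Hence the backward exploration of $V_j$ from $i$ depends only on the links inside $V_j$.

Once $H_s$ enters a block, it covers that block in mean time $O(\log n)$. Indeed, the tree path has $O(\log n)$ links, and a clique of size $N$ takes mean time
$$\sum_{m=1}^{N-1}\frac{3N}{q\,m(N-m)}=O(\log N).$$

Let $\gamma_j\le\gamma_j'$ be the times at which $A_s$ and $H_s$ enter block $j$. Let $\beta_j$ be the time at which $H_s$ covers $V_j$. Since $r\le\log n$, there is $\theta=O(\log^2n)$ such that
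$$\mathbb E(\beta_j-\gamma_l')\le\theta+q^{-1}\sum_{l<h\le j}t_h,\qquad 0\le l\le j\le r.\tag{5}$$
The same bound holds for the corresponding times of $A_s$. From any node of the chain, we may wait until $K_r$ is covered and then wait for the source to hit $K_r$. So every node has nominal age at most
$$\lambda_e\Big(\theta+\sum_jt_j+\frac n{\lambda_sB^r}\Big).\tag{6}$$

**Lemma 6.** *Fix $d\ge1$. Suppose $t_l\le\sqrt B\,t_j$ for all $l\le j$. Suppose also that each $j\ge1$ has a parent $\pi(j)\in\{0,\dots,j-1\}$, that iterating $\pi$ reaches $0$ in at most $d$ steps, and that*
$$\sum_{\pi(j)<l<j}t_l\le\zeta t_j .\tag{7}$$
*Then for every client, uniformly in $\sigma>0$,*
$$\mathbb P(\tau'=\tau)\ge q^d-2d\zeta/q-o(1).$$
*If the delays are nondecreasing, then $\mathbb P(\tau'=\tau)=1-o(1)$, uniformly, unless*
$$1/\sigma\in\big[B^{j-1}t_j/\log^3n,\ B^jt_j\log^3n\big]\quad\text{for some } j.\tag{8}$$

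*Proof.* We repeatedly use the following fact. A Poisson clock rings in an independent random interval with probability at most its rate times the mean length of the interval.

Let $J=\max\{j:\gamma_j\le\tau\}$. Put $y_j=\sigma|V_j|t_{j+1}$ for $j<r$, and $y_r=\infty$. Let $j_*$ be the least $j$ with $y_j\ge\log n$.

*Step 1: $J\in\{j_*-1,j_*\}$ with probability $1-o(1)$.* For $J>j_*$, one of two events must occur. Either gate $j_*+1$ rings between $\gamma_{j_*}$ and the time at which $A_s$ covers $V_{j_*}$, or it rings after that time but before the next source ring in $V_{j_*}$. These events have probabilities at most $\theta/B^2$ and $1/(1+y_{j_*})$.

For $J\le j_*-2$, the source must ring in $V_{j_*-2}$ before $\gamma_{j_*-1}$. By (5) and $y_{j_*-1}<\log n$, this has probability at most
$$\sigma|V_{j_*-2}|\big(\theta+r\sqrt B\,t_{j_*}/q\big)=O\big(r\log n/\sqrt B\big)=o(1).$$

*Step 2: the source rarely rings while blocks are being covered.* For $1\le j\le j_*$, the probability of a source ring in $V_j$ during $[\gamma_j',\beta_j]$ is at most
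$$\sigma|V_{j_*}|\theta\le2B\theta\,y_{j_*-1}/t_{j_*}\le2\theta\log n/B=o(1).$$
Suppose there is no such ring, $J=j$ and $\gamma_j'=\gamma_j$. Then $A_\tau=H_\tau=V_j$, so $\tau'=\tau$. If $J=0$, then $\tau'=\tau$ always.

*Step 3: only the ancestors of $J$ matter.* Call gate $j$ *clean* if its ring at $\gamma_j$ is honest. Call it *early* if it rings during $[\gamma'_{\pi(j)},\beta_{j-1}]$. This interval is independent of the clock of gate $j$. By (5) and (7), the gate is early with probability at most $\zeta/q+\theta/B^2$.

Suppose $\gamma'_{\pi(j)}=\gamma_{\pi(j)}$, and gate $j$ is clean and not early. Then $\gamma_j>\beta_{j-1}$, and so $\gamma_j'=\gamma_j$. Since $\gamma_0'=\gamma_0=0$, induction shows that $\gamma_J'=\gamma_J$ whenever the gates $J,\pi(J),\dots$ are all clean and not early.

The variables $J,\gamma_1,\dots,\gamma_r$ depend only on ring times and not on honesty marks. Hence these at most $d$ gates are all clean with probability at least $q^d$. The two lines of ancestors starting at $j_*-1$ and $j_*$ contain at most $2d$ gates. A union bound over the events that these gates are early, together with Steps 1 and 2, proves the first claim.

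*Step 4: nondecreasing delays.* If $j_*=0$, Step 1 gives $J=0$ with probability $1-o(1)$. Otherwise, $y_{j_*-1}<\log n$ places $1/\sigma$ above the left endpoint in (8) for $j=j_*$. If (8) fails, it follows that $\sigma B^{j_*}t_{j_*}<1/\log^3n$.

By (5), the source then rings in $V_{j_*}$ before $\beta_{j_*}$ with probability $O(r/\log^3n)=o(1)$. If it does not, and $J\le j_*$, then $\tau'=\tau$. ∎

A client is truthful with probability at least $\mathbb P(\tau'=\tau)$, whatever the value of $\varepsilon$. The guarantees below therefore hold for all values of the three rates.

**Upper bound in Theorem 1(b).** We order the delays by a binary counter restricted to $d=k-1$ ones. The resulting binomial count is familiar from the egg-dropping puzzle and from the data structure transformations of Bentley and Saxe [9].

Choose an integer $b\ge3$ with $q^d-2d/(q(b-2))>f$. Put
$$L=\lceil k(\log n)^{1/k}\rceil,\qquad B=b^{2L},\qquad r=\lfloor\log_Bn\rfloor-1 .$$
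Let $0=z_0<z_1<z_2<\cdots$ list the nonnegative integers below $2^L$ that have at most $d$ ones in binary. The number of positive terms is at least
$$\binom Ld\ge(L/d)^d\ge\frac{\log n}L\ge r .$$
For $1\le j\le r$, let $e_j\in\{0,\dots,L-1\}$ be the position of the lowest one of $z_j$. Define $t_j$ and $\pi(j)$ by
$$t_j=B^2b^{e_j},\qquad z_{\pi(j)}=z_j-2^{e_j}.$$

Any two delays differ by a factor of at most $b^L=\sqrt B$. Each application of $\pi$ deletes a one, so $0$ is reached in at most $d$ steps. If $\pi(j)<l<j$, then $0<z_l-z_{\pi(j)}<2^{e_j}$, and this difference has the same lowest one as $z_l$. Therefore
$$\sum_{\pi(j)<l<j}t_l\le B^2\sum_{e=0}^{e_j-1}2^{e_j-1-e}b^e\le\frac{t_j}{b-2}.$$
Lemma 6 gives $F\ge f$ for large $n$. Since $n/B^r<B^2$, (6) gives
$$x=O(rB^{5/2})=\exp\big(O((\log n)^{1/k})\big).\qquad∎$$

**Upper bound in Theorem 1(a).** Here we stagger the intervals (8) across several chains. Fix $0<\mu<(1-f)/p$ and an integer $m$ with $p(\mu+2/m)<1-f$. Put
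$$\kappa=1/\mu-1>0,\qquad B=\lceil e^{\sqrt{\log n}}\rceil,\qquad r=\lfloor\mu\log_Bn\rfloor .$$
Use $m$ disjoint chains, indexed by $c=0,\dots,m-1$, and divide the clients among them as equally as possible. Chain $c$ has delays
$$t_j=B^{2+\kappa j+c/(m\mu)} .$$
Lemma 6 applies with $\pi\equiv0$, $d=1$ and $\zeta=1/(B^\kappa-1)=o(1)$.

On the $\log_B$ scale, interval $j$ of chain $c$ in (8) is
$$2+\frac{jm+c}{m\mu}+[-1-o(1),\,o(1)].$$
The integers $jm+c$ are distinct. So, for large $n$, a given $\sigma$ satisfies (8) for at most $m\mu+2$ chains. Clients of those chains are truthful with probability at least $q-o(1)$, and all other clients with probability $1-o(1)$. Thus
$$F\ge1-p(\mu+2/m)-o(1)\ge f .$$
Since $\kappa\mu=1-\mu$, (6) gives $x\le n^{1-\mu+o(1)}$. Letting $\mu\uparrow(1-f)/p$ completes the proof of Theorem 1. ∎

## V. Analysis Without the Receiving Budget

We now prove Theorem 2. The upper bounds for $f>q^2$ follow from Theorem 1.

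**The construction for $f<q^2$.** Use a tree as before, now with $N=\lceil n/\log n\rceil$ nodes, each serving at most $\lceil\log n\rceil$ clients with $t_1=\log^3n$. Gate 2 leads from a single *hub* to the root and has $t_2=\log^4n$. Another $N$ nodes, called *sensors*, form a clique with link weights $1/(N\log n)$. Each sensor also sends to the hub with weight $1/2$.

The sending budget holds, and all but $o(n)$ nodes are clients. The exploration from any node covers the sensors in mean time $O(\log^4n)$. At the nominal rate, the source hits the sensors after a further mean time $O(\log n)$. Hence $x=O(\log^4n)$.

For a client, let block 1 be its tree path, and let block 2 consist of the hub and the sensors. With the notation of Lemma 6, three events have probability $o(1)$ uniformly in $\sigma$.

1. We have $J\ge1$, and the source rings in $V_1$ during $[\gamma_1',\beta_1]$. The probability is at most $\min\{1/(\sigma t_1),\,O(\sigma\log^2n)\}=O(1/\sqrt{\log n})$.
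2. Gate 2 rings before $\beta_1$. The probability is $O(t_1/t_2)$.
3. The node hit at $\tau$ is a sensor that joined $A_s$ through a clique link. Given the path of $A_s$ and the source clocks, the link used at each jump is chosen in proportion to its weight. The probability is therefore at most $2/\log n$.

Outside these events, $\tau'=\tau$ provided that at most two specified rings are honest. These are the ring at $\gamma_J$, if $J\ge1$, and the ring that added the hit node, if it is a sensor. They are determined by the ring times alone, so $F\ge q^2-o(1)$ at all rates.

**The lower bounds.** Write $\psi(A,\sigma)=\mathbb P(\tau'=\tau)$ for the value of $\varphi(A,\sigma)$ at $\varepsilon=\infty$. Define
$$W(A)=1+\sum_{u\in\mathcal N,\,v\in A}w_{uv},\qquad Q(A)=\frac{|A|^2}{W(A)}.$$
By the sending budget, $W(A)\le n+1$, and the average of $W(\{i\})$ is at most $2$. For $\sigma\le1$, the wait for the first ring at $i$ shows that $a(\{i\},\sigma)\ge1/W(\{i\})$.

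The set $A_s$ jumps at rate at most $W(A_s)$, and a jump raises $Q$ by at most $3|A_s|/W(A_s)$. Starting from a single node, with $\sigma\le1$, we obtain
$$\mathbb EQ(A_\tau)\le1+3\,\mathbb E\int_0^\tau|A_s|\,ds\le4/\sigma.\tag{9}$$
In particular, $\mathbb E|A_\tau|\le2\sqrt{(n+1)/\sigma}$.

Take $\lambda=\sigma_0/\sigma$ with $\sigma\in[\sigma_0,1]$, so that $\varepsilon=\sigma n\lambda_e/\lambda_s$. Since $A_s$ grows at rate at most $n$,
$$\mathbb P(\tau<\tau'\le U)\le\sigma\,\mathbb E\int_\tau^U|A_s|\,ds\le\frac{\sigma\,\mathbb E|A_\tau|}\varepsilon+\frac{\sigma n}{\varepsilon^2}=O\big((\sigma n)^{-1/2}\big).$$
Every $f$-safe network therefore satisfies
$$\frac1n\sum_i\int_{\sigma_0}^1\psi(\{i\},\sigma)\frac{d\sigma}\sigma\ge f\log n-O(1).\tag{10}$$
By Lemma 2 and Jensen's inequality, the left side is at most $q\log n+p\log x+O(1)$. This proves the lower bound for $f>q$.

For $q^2<f<q$, we need a replacement for Lemma 3 at short times.

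**Lemma 7.** *Under the sending budget, if $\sigma\le1$ and $a=a(A,\sigma)\le1$, then*
$$\psi(A,\sigma)\le q+a+14\sqrt{\sigma Q(A)}.$$

*Proof.* Let $v$ be the node hit at $\tau$. If $v\notin A$ and $\tau'=\tau$, then either the ring that added $v$ was honest, or $v$ transmitted again before $\tau$. Transmissions by $v$ after it joins do not affect $A_s$, and their total rate is at most one. So $\psi\le\mathbb P(v\in A)+q+a$. With $z=\sigma|A|$, we have $\mathbb P(v\in A)=za\le\min\{1,z\}$.

Let $R$ be the total weight entering $A$ from outside. Then $W(A)\le2|A|+R$, so $\sigma Q\ge z^2/(2z+\sigma R)$. If $\sigma R\le\max\{z,4\}$, this is at least $\min\{1,z\}^2/7$, and the claim follows.

Otherwise, $\sigma Q\ge z^2/(3\sigma R)$. Put $s=4/\sqrt{\sigma R}\le2$. Consider an outside node $u$ with total weight $r_u\le1$ into $A$. With probability at least $\sigma r_us^2/16$, it transmits into $A$ during $[0,s/2]$ and its source clock rings during $[s/2,s]$. These events are independent over $u$, so $\mathbb P(\tau>s)\le e^{-1}$. Restarting every $s$ time units gives $a\le2s$. Thus $za\le8z/\sqrt{\sigma R}\le14\sqrt{\sigma Q}$. ∎

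Fix $\eta=(f-q^2)/10$ and $T=3+x/(\eta\lambda_e)$. By Markov's inequality, all but a fraction $3\eta$ of the nodes satisfy $\eta\le a(\{i\},\sigma)\le T$ throughout $[\sigma_0,1]$. For such a node, cut this range into $O(\log T)$ intervals on which $a(\{i\},\cdot)$ varies by a factor of at most $1+\eta$.

In one such interval $[\sigma_-,\sigma_+]$, the values $\sigma>q\sigma_+$ have measure $O(1)$ under $d\sigma/\sigma$. For the other values, Lemma 4 with $c=q+\eta$ gives
$$\psi(\{i\},\sigma)\le q^2+2\eta+\rho+\mathbb E\big(\psi(A^+,\sigma)-q-\eta\big)_+ .$$
The term $\rho$ integrates to at most one. We integrate the last term in two parts.

- For each value of $A^+$, the rates with $a(A^+,\sigma)\ge\eta$ contribute at most $p\log(T/(q\eta))$, by Lemma 2.
- By Lemma 7 and (9), the remaining rates contribute at most $\int_0^1 28\sqrt\rho\,d\rho/\rho=56$ in expectation.

Summing over intervals, averaging over nodes and using (10), we get
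$$f\log n\le(q^2+5\eta)\log n+O(\log^2T).$$
Hence $\log x=\Omega(\sqrt{\log n})$, which completes the proof of Theorem 2. ∎

Two questions remain open. At the thresholds $f=q^k$, Theorem 1 gives only the bounds inherited from the two adjacent steps. Also, our constructions are directed and weighted. The lower bounds apply to symmetric weights and to regular graphs, but we do not know whether those smaller classes attain them.
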